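# The sine process and the Gaussian-to-parabola crossover in one-dimensional Mean Field Games with negative coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider one-dimensional quadratic Mean Field Games with noise and a repulsion linear in the density. For agents starting from a single point, with no potential and a flat terminal cost, we compute the long optimization time limit exactly. The density is minus the second logarithmic derivative of an average over the sine process of random matrix theory, and it interpolates between a Gaussian and an inverted parabola. The same profile governs the beginning of the game in the strong interaction limit, provided the potential and the terminal cost are single wells of at most quadratic growth, centered on an initial distribution much narrower than the healing length. The method also solves the potential-free game with flat terminal cost, in the long optimization time limit, for every initial distribution with a finite first moment.**

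## 1 Introduction

Mean Field Games [2,3] describe many optimizing agents through two coupled equations, one running forward in time and the other backward. Quadratic games are a natural place to study this structure, since they map onto a non-linear Schrödinger equation in imaginary time [4,5].

Bonnemain, Gobron and Ullmo [1] used this mapping for games with negative coordination, in which agents repel each other. They found that a narrow distribution first spreads as a Gaussian, and becomes an inverted parabola once it is wider than the healing length. Each regime was described by an ansatz, and the shape of the density during the crossover was left open. They also pointed to a general obstacle: the conserved quantities cannot be read off the boundary data.

Two lines of work have developed around these questions. The first concerns the parabola, whose universality was argued in [6] and proved for games without noise in [7,8]. A vanishing noise limit between point masses is proved in [9]. These results do not resolve the healing length. The second line concerns integrability [10], which has been exploited mostly in the weak noise theory of the KPZ equation, where the same system appears. Krajenbrink and Le Doussal obtained Fredholm determinant solutions at finite horizon for special boundary data [11,12]. The flat case [12], derived with one conjectural step, is the time reversal of a game started from a point. Tsai [13] proved formulas of this type in terms of scattering coefficients, and determined these coefficients for a point mass at each end. To our knowledge, neither the infinite horizon profile nor a solution for a general initial density has been obtained.

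In this paper we obtain both. Consider the one-dimensional game with no potential and a flat terminal cost, started from a point. In units set by the healing length, we prove that as the horizon tends to infinity the density converges to

$$
m_*(t,x)=-\partial_x^2\log \mathbb E\exp\Big(ix\sum_\lambda\frac1\lambda-\frac t2\sum_\lambda\frac1{\lambda^2}\Big),\tag{1}
$$

where $\lambda$ runs over the sine process of intensity $1/2\pi$ (Theorem 2). This profile survives the addition of a potential and a terminal cost that are single wells, centered at the starting point and shallow on the healing scale (Theorem 3). For any initial distribution with a finite first moment, we construct the infinite horizon limit from a static Toda chain and the forward heat equation, with an explicit error bound (Theorem 1). No conserved quantity has to be determined.

Several ingredients are classical: Darboux transformations and Hankel determinants [15], total positivity [16], and sums of inverse points of the sine process [17–20]. Infinitely iterated Darboux transformations also produce the special solutions of the real-time focusing equation studied in [21–23], and this analogy guided the construction. What ties these tools to the game is a comparison principle for cumulative distributions, which controls the effect of the terminal condition.

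Section 2 introduces the cumulative representation and the comparison principle. Section 3 solves the static problem, and section 4 the time dependent one. Section 5 is devoted to the crossover and section 6 to the game with a potential. Concluding remarks are in section 7, and two appendices contain the technical proofs.

## 2 The game and its cumulative representation

### 2.1 Mean Field Game equations

The parameters of [1] are the control cost $\mu$, the noise $\sigma$, the coupling $g<0$, the gain $U_0$ and the terminal cost $c_T$. The healing length is $\nu=\mu\sigma^4/|g|$. We measure lengths in units of $\nu$, times in units of $\nu^2/\sigma^2$, and the value function in units of $\mu\sigma^2$. With primes denoting $x$-derivatives, the equations become

$$
\begin{aligned}
-\partial_tu&=\tfrac12u''-\tfrac12(u')^2+m+V, & u(T)&=c,\\
\partial_tm&=\tfrac12m''+(mu')', & m(0)&=m_0 .
\end{aligned}\tag{2}
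$$

Here $V(x)=-\nu^2U_0(\nu x)/\mu\sigma^4$, $c(x)=c_T(\nu x)/\mu\sigma^2$, and $m_0$ is a probability measure. We assume that $V$ and $c$ are smooth and that, for some $\Omega\ge0$,

$$
0\le V'(x)/x\le\Omega^2,\qquad 0\le c'(x)/x\le\Omega\qquad(x\ne0).\tag{3}
$$

The *free game* is the case $V=c=0$.

A *solution* is a pair $(u,m)$ that is smooth on $(0,T]\times\mathbb R$, satisfies $|u'|\le C(1+|x|)$, and is such that the $m(t)$ are probability densities converging weakly to $m_0$ as $t\to0$. The Schrödinger variables are $\Phi=e^{-u}$ and $\Gamma=me^{u}$.

### 2.2 Cumulative representation

Set

$$
F(t,x)=\int_{-\infty}^xm(t,y)\,dy-\frac12,\qquad p=u',\qquad G=F+p .
$$

Integrating the second equation of (2) gives an equation for $F$. There is no flux from infinity, as one sees by using a cutoff and the linear growth of $p$. Differentiating the first equation gives $-\partial_tp=\frac12p''-pp'+F''+V'$. Together these read

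$$
\partial_tF=\tfrac12F''+pF',\qquad-\partial_tG=\tfrac12G''-pG'+h,\qquad p=G-F,\tag{4}
$$

with force $h=V'$ and terminal condition $p(T)=c'$. Conversely, (4) gives back $m=F'$, and $u$ by integration. Systems of this form with $h=0$ occur in the classification of integrable equations [14].

We shall use two symmetries, both checked by substitution. The reflection $(F,G,h)(t,x)\mapsto-(F,G,h)(t,-x)$ preserves (4). If $(F,G)$ solves (4) with $h=0$, then for any smooth $\xi(t)$ and any constant $\eta$,

$$
\tilde F=F(t,x+\xi(t))+\eta,\qquad\tilde G=G(t,x+\xi(t))+\dot\xi(t)+\eta\tag{5}
$$

solves (4) with force $-\ddot\xi$.

**Lemma 1.** *Under (3) the game has a solution. With $x_\pm=\max(\pm x,0)$, every solution satisfies*

$$
-\tfrac12-\sqrt\Omega-\Omega x_-\le G\le\tfrac12+\sqrt\Omega+\Omega x_+ .
$$

The proof is in Appendix A.

### 2.3 Comparison of two games

Let $D=\{0<t\le T,\ \ell_1(t)\le x\le\ell_2(t)\}$, where each $\ell_i$ is continuous or infinite. We need two standard facts about a drift $b$ with $|b|\le C(1+|x|)$. Their proofs are recalled in Appendix A, and both also hold with time reversed.

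**(M)** Suppose that $\phi\le C(1+|x|)$ on $D$ and that $\partial_t\phi\le\frac12\phi''+b\phi'$ wherever $\phi>0$. Suppose also that $\phi\le0$ on the sides of $D$, and that $\limsup\phi\le0$ at all but countably many points of the initial line. Then $\phi\le0$ on $D$.

**(L)** Let $v$ be the bounded solution of $\partial_tv=\frac12v''+bv'$ on the whole line, with bounded nondecreasing initial value. Then $v(t,\cdot)$ is nondecreasing and keeps its limits at $\pm\infty$, uniformly on bounded time intervals. If $b$ is bounded, then $v'\le Kt^{-1/2}$ on bounded time intervals, and $v'$ is proportional to the density of a diffusion $dX=-b\,dt+dB$.

We call a solution of (4) *regular* if $0\le F'\le Kt^{-1/2}$ for some $K$, and $G'\ge0$.

**Lemma 2.** *Let $(F,G)$ and $(\tilde F,\tilde G)$ solve (4), with forces satisfying $h\le\tilde h$ on $D$. Suppose that $F,\tilde F$ are bounded on $D$, that $p,\tilde p$ have at most linear growth, and that one of the two pairs is regular. Assume that*

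- *$F\le\tilde F$ at $t=0$, in the sense of (M);*
- *$F\le\tilde F$ and $G\le\tilde G$ on the sides of $D$;*
- *$p\le\tilde p$ on the part of $D$ where $t=T$.*

*Then $F\le\tilde F$ and $G\le\tilde G$ on $D$.*

*Proof.* Put $\phi=F-\tilde F$ and $\psi=G-\tilde G$. If $(F,G)$ is the regular pair, we write

$$
\partial_t\phi=\tfrac12\phi''+\tilde p\phi'+F'(\psi-\phi),\qquad
-\partial_t\psi\le\tfrac12\psi''-\tilde p\psi'+G'(\phi-\psi).
$$

In the other case the same relations hold with $\tilde p,F',G'$ replaced by $p,\tilde F',\tilde G'$.

Let $A=\sup_D\phi_+$. At time $T$ we have $\psi\le\phi\le A$, and wherever $\psi>A$ we have $G'(\phi-\psi)\le0$. So (M), applied backward in time, gives $\psi\le A$.

Now let $\theta(t)=1-e^{-2K\sqrt t}$. Wherever $\phi>A\theta$,

$$
F'(\psi-\phi)\le Kt^{-1/2}A(1-\theta)=A\dot\theta .
$$

So (M) gives $\phi\le A\theta$. Hence $A\le A\theta(T)$, which forces $A=0$. ∎

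For the free game, Lemma 1 gives $|G|\le\frac12$, so $p$ is bounded. Since $G(T)=F(T)$, (L) shows that any solution is regular. By Lemma 2 it is unique. We denote it by $(F^T,G^T)$.

## 3 Static problem: a Toda chain

### 3.1 Preliminary definitions

For a function $f$ on the line, let

$$
H_0=1,\qquad H_j[f]=\det\big((-1)^\beta f^{(\alpha+\beta)}\big)_{0\le\alpha,\beta<j}.
$$

Jacobi's determinant identity gives $H_{j+1}H_{j-1}=(H_j')^2-H_jH_j''$ for $f\in C^{2j}$. When these determinants are positive, $w_j=-\log H_j$ therefore solves the Toda equation

$$
w_j''=\exp(2w_j-w_{j+1}-w_{j-1}).\tag{6}
$$

We say that $f$ is $\mathrm{PF}_r$, a Pólya frequency function of order $r$, if $\det f(x_\alpha-y_\beta)\ge0$ for all increasing sequences $(x_\alpha)$, $(y_\beta)$ of a common length at most $r$. Let $\gamma_t$ be the centered Gaussian density of variance $t$, and write $f_t=\gamma_t*f$.

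**Lemma 3.** *(i) If $f$ is smooth and $H_j[f]>0$ for all $j\le r$, then $f$ is $\mathrm{PF}_r$.*

*(ii) If $f\ne0$ is continuous, integrable and $\mathrm{PF}_r$, then $H_j[f_t]>0$ and $-(\log H_j[f_t])''\le j/t$ for all $t>0$ and $j\le r$.*

The proof is in Appendix B.

### 3.2 The chain attached to a distribution

From now on $N\ge2$ and $\kappa=1/(2N)$.

**Proposition 4.** *Let $m_0$ have a finite first moment. Equations (6), for $1\le j\le N-1$, have a unique $C^2$ solution such that*

$$
w_0=0,\qquad w_N(x)=\frac12\int|x-y|\,m_0(dy),\qquad w_j(x)=j\kappa|x|+o(|x|)\quad(|x|\to\infty).\tag{7}
$$

*The function $f=e^{-w_1}$ is $C^{2N-2}$ and $\mathrm{PF}_{N+1}$, and $H_j[f]=e^{-w_j}$ for $j\le N$. For $m_0=\delta_0$ there is a constant $C_N>0$ such that*

$$
f(x)=C_N\int_{\mathbb R}\frac{e^{ikx}}{(k^2+\kappa^2)^N}\,dk .\tag{8}
$$

*Proof. Stability and uniqueness.* Take solutions $w,\tilde w$ attached to two measures. Put

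$$
d_j=w_j-\tilde w_j,\qquad\varepsilon=\|d_N\|_\infty,\qquad d=\max(\varepsilon,d_1,\dots,d_{N-1}).
$$

At a point where $d=d_j$ with $1\le j<N$, we have $2d_j\ge d_{j+1}+d_{j-1}$, so $d_j''\ge0$ by (6). Thus at every point $d$ is touched from below by a $C^2$ function whose second derivative there is nonnegative. It follows that $d$ is convex. Since $d=o(|x|)$, it is constant.

Suppose that $d>\varepsilon$. Fix a point and take the smallest $j$ with $d_j=d$ there. Then $d_{j-1}<d_j$, so $d_j''>0$ at a global maximum of $d_j$, which is impossible. Exchanging $w$ and $\tilde w$, we conclude that

$$
\|w_j-\tilde w_j\|_\infty\le\|w_N-\tilde w_N\|_\infty .\tag{9}
$$

*The point mass.* The function (8) is even and $C^{2N-2}$. It is a multiple of the $N$-fold convolution of $e^{-\kappa|x|}$, and is therefore $\mathrm{PF}_r$ for every $r$ [16, Ch. 7].

For $x\ge0$ it equals $e^{-\kappa x}Q(x)$, where $Q$ is a polynomial of degree exactly $N-1$. Row and column operations give

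$$
H_j[f](x)=e^{-j\kappa|x|}H_j[Q](|x|),\qquad j\le N .
$$

Up to sign, $H_j[Q]$ is the Wronskian of $j$ linearly independent polynomials, so it is a nonzero polynomial. Moreover $H_N[Q]=(Q^{(N-1)})^N$ is a positive constant. We choose $C_N$ so that this constant is $1$, that is, $H_N[f]=e^{-|x|/2}$.

By Lemma 3(ii) and (6), each $H_j[f_t]$ is positive and log-concave. For $j\le N$, its limit $H_j[f]$ is then nonnegative and log-concave. This limit is nonzero for all large $|x|$, hence positive everywhere. So $w_j^\delta=-\log H_j[f]$ solves (6)–(7) for $m_0=\delta_0$.

*General distributions.* In the unknowns $v_j=w_j-w_j^\delta$, the problem is

$$
v_j''=(w_j^\delta)''\big(e^{2v_j-v_{j+1}-v_{j-1}}-1\big),\qquad v_0=0,\qquad|v_N|\le A:=\tfrac12\int|y|\,m_0(dy).
$$

The right-hand side decreases in $v_{j\pm1}$, and the constants $-A$ and $A$ are a subsolution and a supersolution. Monotone iteration on $[-R,R]$, with zero boundary values, gives a solution with $|v_j|\le A$. Its second derivatives are locally bounded uniformly in $R$. A subsequence therefore converges, as $R\to\infty$, to a bounded solution on the line.

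Bootstrapping in (6) gives $w_j\in C^{2(N-j)}$. Jacobi's identity then gives $H_j[f]=e^{-w_j}$ by induction on $j$.

If $m_0$ has a smooth positive density, then $f$ is smooth and $H_{N+1}H_{N-1}=H_N^2m_0>0$. So $f$ is $\mathrm{PF}_{N+1}$ by Lemma 3(i). For general $m_0$, apply this to $\gamma_s*m_0$ and let $s\to0$. By (9) the corresponding functions $f$ converge pointwise, and the property $\mathrm{PF}_{N+1}$ passes to the limit. ∎

## 4 Time dependent problem: the long optimization time limit

### 4.1 Exact solutions from the heat equation

Let $f$ be given by Proposition 4. By Lemma 3, $H_j[f_t]>0$ for $t>0$ and $j\le N+1$. Define

$$
F_j=-(\log H_j[f_t])',\qquad\rho_j=F_j',\qquad\Gamma_j=\frac{H_{j+1}[f_t]}{H_j[f_t]},\qquad a_j=\frac{\Gamma_j'}{\Gamma_j}=F_j-F_{j+1}.
$$

In particular $F_0=0$. For $1\le j\le N$, equation (6) and Lemma 3 give

$$
\rho_j=\Gamma_j/\Gamma_{j-1},\qquad\rho_j'=(a_j-a_{j-1})\rho_j,\qquad0<\rho_j\le j/t .\tag{10}
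$$

**Proposition 5.** *We have $|F_j|\le j\kappa$ for $j\le N$. On every interval $(0,T]$, the pair $(F_N,F_{N-1})$ is a regular solution of (4) with $h=0$. Its initial value is $(w_N',w_{N-1}')$, so its initial distribution is $m_0$.*

*Proof.* We use the Darboux–Crum formula [15]. If $v_1,\dots,v_j,v$ solve $\partial_tv=\frac12v''$ and the Wronskian $\mathcal W=\mathrm{Wr}(v_1,\dots,v_j)$ does not vanish, then $y=\mathrm{Wr}(v_1,\dots,v_j,v)/\mathcal W$ solves $\partial_ty=\frac12y''+(\log|\mathcal W|)''y$. Applied to the successive derivatives of $f_t$, this gives

$$
\partial_t\Gamma_j=\tfrac12\Gamma_j''-\rho_j\Gamma_j,\qquad\text{hence}\qquad\partial_ta_j=\tfrac12a_j''+a_ja_j'-F_j''.\tag{11}
$$

Consider the equations

$$
(\mathrm A_j)\quad\partial_tF_j=\tfrac12F_j''+a_{j-1}F_j',\qquad\qquad(\mathrm B_j)\quad-\partial_tF_j=\tfrac12F_j''-a_jF_j'.
$$

Equation $(\mathrm B_0)$ is trivial. Since $F_{j+1}=F_j-a_j$, $(\mathrm B_j)$ and (11) imply $(\mathrm A_{j+1})$. By (10), $(\mathrm A_j)$ implies $(\mathrm B_j)$. So all these equations hold up to $j=N$. The pair $(\mathrm A_N)$, $(\mathrm B_{N-1})$ is (4) with $p=a_{N-1}$.

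As $t\to0$ we have $f_t\to f$ in $C^{2N-2}_{\rm loc}$. For $j\le N$ the convex functions $-\log H_j[f_t]$ therefore converge locally uniformly to $w_j$. Their derivatives converge wherever $w_j$ is differentiable. This gives the initial values.

It remains to prove, by induction on $j$, that $|F_j|\le j\kappa$ and $\rho_j\le Kt^{-1/2}$ on $(0,T]$. Assume this for some $j<N$. By (11), $e^{2K\sqrt t}\Gamma_j$ is a positive supersolution of the heat equation. By (M), it dominates the heat evolution of any compactly supported function below $\Gamma_j(0,\cdot)$.

Since $\Gamma_j(0,x)=e^{-\kappa|x|+o(|x|)}$, we get $\Gamma_j(t,x)\ge e^{-\kappa|x|-o(|x|)}$. Thus

$$
-\log H_{j+1}[f_t]\le(j+1)\kappa|x|+o(|x|),
$$

and convexity gives $|F_{j+1}|\le(j+1)\kappa$. The drift in $(\mathrm A_{j+1})$ is now known to be bounded, so (L) gives the bound on $\rho_{j+1}$. ∎

### 4.2 Behavior at large times

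These solutions do not have a flat terminal cost. The next lemma measures the discrepancy. We write $[v]_\kappa$ for the point of $[-\kappa,\kappa]$ nearest to $v$.

**Lemma 6.** *For $j\le N$, $\sup_x\big|F_j(t,x)-j[x/t]_\kappa\big|\to0$ as $t\to\infty$. In particular $\|a_{N-1}(t)\|_\infty\to\kappa$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. By (L), $\rho_j/(2j\kappa)$ is the density of a diffusion $X$ with bounded drift $F_j-F_{j-1}$.

Fix $\varepsilon>0$. By the induction hypothesis and $F_j\le j\kappa$, there is a time $t_\varepsilon$ after which this drift is at most $\kappa+\varepsilon$ on $x\ge\kappa t$. Integrate from the last time $s\in[t_\varepsilon,t]$ at which $X_s\le\kappa s$, or from $t_\varepsilon$ if there is none. This gives

$$
X_t-\kappa t\le|X_{t_\varepsilon}|+\varepsilon t+2\max_{s\le t}|B_s| .
$$

The same argument applies on the left, so $\limsup|X_t|/t\le\kappa$ almost surely. Hence $F_j(t,\pm(\kappa+\varepsilon)t)\to\pm j\kappa$.

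Integrating $F_j'\le j/t$ from each of these two points gives $|F_j-jx/t|\le j\varepsilon+o(1)$ between them. Outside, we use monotonicity and $|F_j|\le j\kappa$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 4.3 Removing the terminal condition

For two distributions with cumulative functions $F$ and $\tilde F$, the Wasserstein distance $W_\infty$ is the smallest $r$ such that $\tilde F(x-r)\le F(x)\le\tilde F(x+r)$ for all $x$.

**Theorem 1.** *Consider the free game started from a distribution $m_0$ with finite first moment. As $T\to\infty$, the pair $(u',m)$ converges in $C^\infty_{\rm loc}((0,\infty)\times\mathbb R)$. Its limit $(u_\infty',m_\infty)$ has the following properties for every $N\ge2$.*

*(a) If $f$ is the function attached to $m_0$ in Proposition 4, then for all $t>0$,*

$$
W_\infty\Big(m_\infty(t),\,-\partial_x^2\log H_N[\gamma_t*f]\Big)\le\frac t{2N}.
$$

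*(b) If $(w_j)$ is the chain attached to $m_\infty(s)$, where $s>0$, then*

$$
\big|u_\infty'(s,x)-(w_{N-1}-w_N)'(x)\big|\le\frac1{2N}\qquad\text{for all }x.
$$

*The same holds at $s=0^+$, away from the atoms of $m_0$.*

*Moreover, as $N\to\infty$, $(F_N,F_{N-1})$ converges in $C^\infty_{\rm loc}$ to the corresponding pair $(F_\infty,G_\infty)$.*

Part (b) expresses the optimal strategy in terms of the present distribution alone, through a static problem.

*Proof.* Let $\varepsilon_T=\|a_{N-1}(T)\|_\infty$. Apply (5) to $(F_N,F_{N-1})$, with $\xi=\pm\varepsilon_Tt$ and $\eta=0$. The force remains zero, and the terminal value of $\tilde p$ has the sign $\pm$. Lemma 2 on the whole line gives

$$
\begin{aligned}
F_N(t,x-\varepsilon_Tt)&\le F^T(t,x)\le F_N(t,x+\varepsilon_Tt),\\
F_{N-1}(t,x-\varepsilon_Tt)-\varepsilon_T&\le G^T(t,x)\le F_{N-1}(t,x+\varepsilon_Tt)+\varepsilon_T .
\end{aligned}\tag{12}
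$$

The two families $(F^T,G^T)_T$ and $(F_N,F_{N-1})_N$ solve (4) with $h=0$ and are bounded by $\frac12$. By interior parabolic estimates, both are relatively compact in $C^\infty_{\rm loc}$.

By Lemma 6, any limit point of the first family satisfies (12) with $\varepsilon_T$ replaced by $1/(2N)$, for every $N$. Letting $N\to\infty$, we see that it equals any limit point of the second family. So both families converge, to the same limit.

The first line of (12) now gives (a). It also shows that $m_\infty(t)$ is a probability density with finite first moment, because $\rho_N(t)$ is the law of a diffusion with bounded drift started from $m_0$.

The second line gives $\limsup_{t\to0}|G_\infty(t,x)-w_{N-1}'(x)|\le1/(2N)$ for every $N$. Hence $G_\infty(0^+,x)$ exists, and (b) holds at $s=0^+$.

Finally let $s>0$. Since (12) holds for every $N$, the distance $r_T=W_\infty(m^T(s),m_\infty(s))$ tends to zero. Repeat the comparison on $[s,T]$, using the exact solution started from $m_\infty(s)$ at time $s$ and the shifts $\xi=\pm(r_T+\varepsilon_T(t-s))$. Here $\varepsilon_T$ refers to this new solution. Letting $T\to\infty$ and then $t\downarrow s$ gives (b). ∎

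## 5 The crossover from Gaussian to parabola

We now take $m_0=\delta_0$ and denote the limit of Theorem 1 by $(u_*',m_*)$, with cumulative function $F_*$. The sine process is the determinantal point process with kernel

$$
\frac{\sin\big((\lambda-\lambda')/2\big)}{\pi(\lambda-\lambda')} .
$$

Summing over its points, we set $S_1=\lim_{R\to\infty}\sum_{|\lambda|<R}\lambda^{-1}$, a limit in probability, and $S_2=\sum\lambda^{-2}$.

**Theorem 2.** *The infinite horizon limit of the free game started from $\delta_0$ has the following properties.*

*(a) For $t>0$, the function $\tau(t,x)=\mathbb E\,e^{ixS_1-tS_2/2}$ is positive, and $m_*=-\partial_x^2\log\tau$.*

*(b) At each fixed $t>0$, the Schrödinger variables solve the closed system*

$$
\begin{aligned}
t(\Gamma'''-6m_*\Gamma')+x(\Gamma''-2m_*\Gamma)+2\Gamma'&=2F_*\Gamma,\\
-t(\Phi'''-6m_*\Phi')+x(\Phi''-2m_*\Phi)+2\Phi'&=2F_*\Phi,\qquad F_*'=m_*=\Phi\Gamma .
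\end{aligned}
$$

*(c) For $x\ne0$, the initial strategy is given by a modified Bessel function:*

$$
u_*'(0^+,x)=-\partial_x\log\frac{I_1(2\sqrt{|x|})}{\sqrt{|x|}} .
$$

*(d) We have $W_\infty(m_*(t),\gamma_t)\le t$. With $z(t)=(27t^2/4)^{1/3}$, we also have, for $t\ge1$,*

$$
\sup_x\left|\int_{-\infty}^x\Big(m_*(t,y)-\frac{3\,(z(t)^2-y^2)_+}{4z(t)^3}\Big)dy\right|\le Ct^{-2/9}.
$$

Since $\gamma_t$ has width $\sqrt t$, part (d) says that $m_*$ is Gaussian at small times. At large times it is the zero-energy parabola of [1].

### 5.1 The sine process: proof of (a)

Andréief's identity applied to (8) gives

$$
H_N[f_t](x)=\frac{C_N^N}{N!}\int_{\mathbb R^N}\prod_{\alpha<\beta}(k_\alpha-k_\beta)^2\prod_\alpha\frac{e^{ixk_\alpha-tk_\alpha^2/2}}{(k_\alpha^2+\kappa^2)^N}\,dk_\alpha .
$$

Substitute $k_\alpha=\kappa\cot(\theta_\alpha/2)$ with $|\theta_\alpha|<\pi$. Up to constant factors, $dk/(k^2+\kappa^2)$ becomes $d\theta$, and

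$$
\frac{(k_\alpha-k_\beta)^2}{(k_\alpha^2+\kappa^2)(k_\beta^2+\kappa^2)}\quad\text{becomes}\quad|e^{i\theta_\alpha}-e^{i\theta_\beta}|^2 .
$$

This is the law of the eigenangles of a Haar unitary matrix. The normalization is fixed by $H_N[f](0)=1$. With $\lambda_\alpha=N\theta_\alpha$, we obtain

$$
H_N[f_t](x)=\mathbb E\exp\sum_\alpha\Big(ix\,k_N(\lambda_\alpha)-\frac t2k_N(\lambda_\alpha)^2\Big),\qquad k_N(\lambda)=\frac1{2N}\cot\frac\lambda{2N}.\tag{13}
$$

The points $\lambda_\alpha$ form a determinantal process of intensity $1/2\pi$ on $(-\pi N,\pi N)$, which converges to the sine process. The convergence of the two sums in (13) is known [17,19], and we recall the short argument.

The function $k_N$ is odd and satisfies $|k_N(\lambda)|\le1/|\lambda|$. Also $k_N(\lambda)-1/\lambda\to0$ uniformly on bounded sets. So the two sums restricted to $|\lambda|<R$ converge jointly in law.

For a determinantal process with Hermitian kernel, the variance of $\sum q(\lambda)$ is at most $\mathbb E\sum q(\lambda)^2$. On $|\lambda|\ge R$, the first sum therefore has mean zero and variance at most $1/(\pi R)$. The second sum has mean at most $1/(\pi R)$. These bounds are uniform in $N$ and hold for the sine process too. Hence $S_1$ and $S_2$ are well defined, and (13) converges to $\tau(t,x)$.

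On the other hand, $H_N[f_t](x)=H_N[f_t](0)\exp(-\int_0^xF_N)$. By Theorem 1, in the limit

$$
\tau(t,x)=\tau(t,0)\exp\Big(-\int_0^xF_*(t,y)\,dy\Big).
$$

Since $\tau(t,0)>0$, this proves (a).

### 5.2 Differential equations: proof of (b) and (c)

For $t>0$ put

$$
\omega(\zeta)=C_Ne^{x\zeta+t\zeta^2/2}(\kappa^2-\zeta^2)^{-N},\qquad\langle Q\rangle=\int Q(ik)\,\omega(ik)\,dk .
$$

Then $\langle\zeta^\alpha\rangle=f_t^{(\alpha)}(x)$. Here $H_j[f_t]>0$ for every $j$, so (10) holds for every $j\ge1$. For the same reason, monic orthogonal polynomials $\pi_j(\zeta)$ exist, with $\langle\pi_j^2\rangle=(-1)^j\Gamma_j$.

Differentiating this last relation in $x$ gives $\langle\zeta\pi_j^2\rangle=a_j\langle\pi_j^2\rangle$. The three-term recurrence and the subleading coefficient are therefore

$$
\zeta\pi_j=\pi_{j+1}+a_j\pi_j-\rho_j\pi_{j-1},\qquad\pi_j=\zeta^j+F_j\zeta^{j-1}+\cdots .
$$

Write $\langle Q\rangle_j=\langle Q\rangle/\langle\pi_j^2\rangle$. The recurrence, (10) and $a_j'=\rho_j-\rho_{j+1}$ give

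$$
\begin{aligned}
\langle\zeta^2\pi_j^2\rangle_j&=a_j^2-\rho_j-\rho_{j+1},\\
\langle\zeta^3\pi_j^2\rangle_j&=a_j^3-\rho_{j+1}(2a_j+a_{j+1})-\rho_j(2a_j+a_{j-1})\\
&=a_j''+a_j^3-3a_j(\rho_j+\rho_{j+1}).
\end{aligned}
$$

Since $\zeta^2\partial_\zeta\pi_j=j\zeta\pi_j-F_j\zeta^j+\cdots$, we also have $\langle(\zeta^2-\kappa^2)\pi_j\partial_\zeta\pi_j\rangle_j=ja_j-F_j$.

The integral of $\partial_\zeta[(\zeta^2-\kappa^2)\pi_j^2\omega]$ along the imaginary axis vanishes. With the formulas above, this says

$$
\begin{aligned}
&t\big[a_j''+a_j^3-3a_j(\rho_j+\rho_{j+1})-\kappa^2a_j\big]+x\big[a_j^2-\rho_j-\rho_{j+1}-\kappa^2\big]\\
&\qquad+2(j+1-N)a_j=2F_j .
\end{aligned}\tag{14}
$$

We use this identity at two levels.

- For $j=N$, put $\Gamma=\Gamma_N$. Then $a_N=\Gamma'/\Gamma$ and $\rho_{N+1}=\rho_N-a_N'$.
- For $j=N-1$, put $\Phi=1/\Gamma_{N-1}$. Then $a_{N-1}=-\Phi'/\Phi$, $\rho_{N-1}=\rho_N+a_{N-1}'$ and $F_{N-1}=F_N+a_{N-1}$.

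This gives the two equations of (b), with $(F_N,\rho_N)$ in place of $(F_*,m_*)$ and with extra terms proportional to $\kappa^2$. At fixed $t$ we may rescale $\Phi$ and $\Gamma$ by inverse constants so that $\Phi(t,0)=1$. Theorem 1 then lets us pass to the limit $N\to\infty$, which proves (b).

For (c), take $j=N-1$ and $x>0$ in (14), and let $t\to0$. This is allowed because $f$ is smooth away from the origin. In the limit $F_N=\frac12$ and $\rho_N=0$, so $\Phi=H_{N-1}[f]/H_N[f]$ solves

$$
x\Phi''+2\Phi'=(1+\kappa^2x)\Phi .
$$

The exponents at $x=0$ are $0$ and $-1$, and $\Phi$ is bounded there. So $\Phi$ is a multiple of $\sum c_nx^n$, where $c_{-1}=0$, $c_0=1$ and

$$
(n+1)(n+2)c_{n+1}=c_n+\kappa^2c_{n-1}.
$$

As $\kappa\to0$, these entire functions converge locally uniformly to $\sum x^n/(n!(n+1)!)=I_1(2\sqrt x)/\sqrt x$. Theorem 1(b) and reflection give (c). The same Bessel function is known from the Hua–Pickrell ensembles [20].

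### 5.3 The two limiting regimes: proof of (d)

By (L), $m_*(t)$ is the law of a diffusion started at $0$ whose drift is bounded by $1$. This gives the first bound.

For the second, let $P(v)=(3v-v^3)/4$. Substitution shows that

$$
\bar F(s,x)=P\Big(\frac x{z(s)}\Big)+\frac x{3s},\qquad\bar G(s,x)=P\Big(\frac x{z(s)}\Big)-\frac x{3s}
$$

solves (4) exactly, with $h=0$ and $\bar p=-2x/(3s)$. On $[-1,2]$ we have $P\le\frac12$, and $P(-1)=P(2)=-\frac12$. On $-z(s)\le x\le2z(s)$ we have $|x|/(3s)\le e(s):=2z(s)/(3s)$, and $e(s)$ is a constant times $s^{-1/3}$.

Fix $t_0>0$ and put $s=t+t_0$. Apply (5) to $(\bar F,\bar G)$ with

$$
\xi(t)=-z(t_0)-e(T+t_0)\,t,\qquad\eta=-e(t_0),
$$

and restrict the resulting pair to $D=\{-z(s)\le x+\xi(t)\le2z(s)\}$. We compare it with $(F^T,G^T)$, which is regular.

- On the sides of $D$, both $\tilde F$ and $\tilde G$ are at most $-\frac12$.
- At $t=0$, the domain lies in $x\ge0$, and $\tilde F\le\frac12=F^T(0,x)$ for $x>0$.
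- At $t=T$, we have $\tilde p\le0$.

Lemma 2 gives $\tilde F\le F^T$. Letting $T\to\infty$, we get

$$
F_*\big(t,x+z(t_0)\big)\ge P\big([x/z(t+t_0)]_1\big)-2e(t_0).
$$

This holds first for $|x|<z(t+t_0)$, and then for all $x$ because $F_*$ is nondecreasing and at least $-\frac12$.

For $t\ge1$ choose $t_0=t^{2/3}$. Then $e(t_0)$, $z(t_0)/z(t)$ and $t_0/t$ are all $O(t^{-2/9})$, so $F_*(t,x)\ge P([x/z(t)]_1)-Ct^{-2/9}$. Since $F_*$ is odd, the matching upper bound follows. This completes the proof of Theorem 2. ∎

## 6 The full game

We now restore the potential and the terminal cost. Both are small near the origin on the healing scale. This alone does not make them negligible, because agents anticipate the later stages of the game, where they dominate. The comparison principle controls this anticipation.

**Theorem 3.** *Consider a sequence of games satisfying (3), with $\Omega\to0$ and $T\to\infty$. Suppose that their initial distributions converge weakly to a probability measure $m_0$ with finite first moment. Then any solutions $(u',m)$ of these games converge, locally uniformly on $(0,\infty)\times\mathbb R$, to the pair $(u_\infty',m_\infty)$ of Theorem 1. In particular, if $m_0=\delta_0$, the densities converge to (1).*

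No relation between $\Omega$ and $T$ is required.

*Proof.* Fix $N$, and let $(F_N,F_{N-1})$ be the exact solution attached to $m_0$. Apply (5) with

$$
\xi(t)=\kappa(2+2t-e^{-t}),\qquad\eta=\kappa .
$$

The resulting pair $(\tilde F,\tilde G)$ is regular and has force $\kappa e^{-t}$. We have $\xi\ge2\kappa t$ and $2\kappa\le\dot\xi\le3\kappa$. The limits of $F_N$ and $F_{N-1}$ at $+\infty$ are $\frac12$ and $\frac12-\kappa$. Hence

$$
\tilde F\ge\tfrac12,\qquad\tilde G\ge\tfrac12+\kappa\tag{15}
$$

whenever $F_N$ and $F_{N-1}$, evaluated at $x+\xi$, are within $\kappa$ of these limits.

By Lemma 6 there is a time $t_1$ such that, for $t\ge t_1$, (15) holds on $x\ge0$ and $\tilde p\ge0$ everywhere. By (L) there is then an $L>0$ such that (15) holds for $t\le t_1$ and $x\ge L$.

Let $\ell(t)$ equal $L$ up to time $t_1$, equal $0$ after time $t_1+1$, and be linear in between. Let $D=\{x\le\ell(t)\}$. Far enough along the sequence of games,

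$$
T\ge t_1+1,\qquad\sqrt\Omega+\Omega L\le\kappa,\qquad\Omega^2L\le\kappa e^{-t_1-1},
$$

and the initial distribution is within Lévy distance $\kappa$ of $m_0$. The hypotheses of Lemma 2 then hold for the solution $(F,G)$ of the game.

- The forces are ordered, since $V'\le\Omega^2x_+\le\kappa e^{-t}$ on $D$.
- At $t=0$, the bound on the Lévy distance gives $F\le\tilde F$.
- On the side of $D$, we have $F\le\frac12$, and $G\le\frac12+\kappa$ by Lemma 1, while (15) holds.
- At $t=T$, the domain is $x\le0$, where $p=c'\le0\le\tilde p$.

So $F\le\tilde F$ and $G\le\tilde G$ on $D$. By choosing $t_1$ and then $L$ large, we can make $D$ contain any given compact subset of $(0,\infty)\times\mathbb R$.

By Lemma 1 and interior estimates, $F$, $F'$ and $G$ are locally bounded and equicontinuous along the sequence. Every limit point lies below $(\tilde F,\tilde G)$ for every $N$. Letting $N\to\infty$ and using Theorem 1, it lies below $(F_\infty,G_\infty)$. The reflected games satisfy the same hypotheses, which gives the opposite inequality. So the limit point is unique, and $m=F'$ and $u'=G-F$ converge as claimed. ∎

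To return to the variables of [1], fix $\mu$, $T$ and smooth functions $U_0$, $c_T$ with $0\le-U_0'(x)/x\le C$ and $0\le c_T'(x)/x\le C$. This includes the harmonic gain $U_0=-\mu\omega_0^2x^2/2$ with a flat terminal cost. Then $\Omega=O(\nu^2/\sigma^2)$, and the reduced horizon is $T\sigma^2/\nu^2$.

Let $g\to-\infty$ at fixed $\sigma$, or $\sigma\to0$ at fixed $g$. If the initial distribution is centered and its standard deviation is $o(\nu)$, Theorem 3 gives

$$
\nu\,m\big(\nu^2t/\sigma^2,\ \nu x\big)\longrightarrow m_*(t,x).
$$

## 7 Conclusion

The Gaussian and parabolic regimes of [1] are the two ends of a single profile, given by (1), which has no free parameter. The construction separates the two boundary conditions of the game. The Toda chain meets the initial condition exactly, and the heat equation propagates it. The terminal condition is then missed by a velocity that tends to $1/(2N)$, and the comparison principle turns this into an error $t/(2N)$ in position.

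The argument uses both the dimension and the linearity of the coupling, through (4). It describes the beginning of a confined game, and says nothing about the later relaxation to the ergodic state. We do not claim that the exponent $2/9$ in Theorem 2(d) is optimal.

## A Linear equations and existence of solutions

We use standard parabolic regularity, and Itô's formula for functions in $W^{1,2}_{q,\rm loc}$ with $q$ large [24,25].

**Proof of (M) and (L).** Run the diffusion with drift $b$ backward in time from $(t,x)$. Its running maximum has finite moments. By Girsanov's theorem and localization, its position $Y$ at time $0$ has no atoms. Stopping it on leaving $D\cap\{\phi>0\}$ and applying Itô's formula gives (M).

In the same way $v(t,x)=\mathbb E\,v(0,Y)$. Two copies of the diffusion can be coupled so that they never cross, which gives monotonicity. As $x\to\pm\infty$ we have $Y\to\pm\infty$ in probability, uniformly for bounded $t$, which gives the limits.

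For bounded $b$, iterating Duhamel's formula in the norm $\sup\sqrt t\,|v'|$ produces a bounded solution with $|v'|\le Kt^{-1/2}$. By (M) it equals $v$. Finally, start $X$ from the normalized measure $dv(0,\cdot)$. Its distribution function solves the same equation, so by (M) it equals $v$ up to an affine change.

**Proof of Lemma 1.** Let $\chi(x)=\frac12\big(\Omega x+\sqrt{\Omega^2x^2+4\Omega}\big)$. Then

$$
\Omega x_+\le\chi\le\Omega x_++\sqrt\Omega,\qquad\chi'\ge0,\qquad\chi\chi'-\tfrac12\chi''\ge\Omega^2x_+ .\tag{16}
$$

Only the last inequality needs checking. It is trivial for $\Omega=0$, and otherwise scaling reduces it to $\Omega=1$. With $r=\sqrt{x^2+4}$, we have $1/r\le\chi\le r$, $\frac12\chi''=r^{-3}$, and

$$
\chi\chi'=\frac{\chi^2}r=x+\frac1{r\chi^2}.
$$

The first expression gives $\chi\chi'-\frac12\chi''\ge0$, and the second gives $\chi\chi'-\frac12\chi''\ge x$.

For a solution of the game, $E=G-\frac12-\chi$ satisfies $E(T)\le0$ and

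$$
-\partial_tE=\tfrac12E''-pE'+\big(\tfrac12\chi''-p\chi'+V'\big).
$$

Wherever $E>0$ we have $p\ge\chi$, so the bracket is nonpositive by (3) and (16). Thus $E\le0$ by (M). Reflection gives the lower bound.

For existence, let $M(x)=1+\sqrt\Omega+\Omega|x|$. Let $\mathcal K$ be the set of measurable $p$ with $|p|\le M$, a closed convex subset of $L^1((0,T)\times\mathbb R,\,e^{-x^2}dt\,dx)$.

Given $p\in\mathcal K$, solve the two equations of (4) as linear equations. First solve for a bounded $F$ with the prescribed initial value. Then solve for $G$, of linear growth, with $G(T)=F(T)+c'$. Let $\hat p$ be $G-F$ truncated to $[-M,M]$.

The diffusion representation gives $|F|\le\frac12$ and $|G|\le C(1+|x|)$ uniformly in $p$. It also shows that the boundary values are attained at continuity points, uniformly in $p$. Local $W^{1,2}_q$ estimates make the map $p\mapsto\hat p$ compact, and uniqueness for the linear problems makes it continuous. By Schauder's theorem it has a fixed point.

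At a fixed point, $E>0$ still implies $p\ge\chi$, because $\chi\le M$. So the bounds on $G$ hold, and they give $|G-F|\le M$. The truncation is therefore inactive and $(F,G)$ solves (4). It is smooth on $(0,T]\times\mathbb R$ by bootstrapping, and $F'$ is a probability density by (L). ∎

## B Proof that the Hankel determinants stay positive

We prove Lemma 3 by the methods of [16].

**(i)** We use the following classical fact [16, Ch. 2]. If the Wronskians of $(v_1)$, $(v_1,v_2)$, …, $(v_1,\dots,v_j)$ are positive on the line, then $\det v_\beta(x_\alpha)>0$ for $x_1<\dots<x_j$.

For fixed $y$, the functions $x\mapsto\partial_y^\beta f(x-y)$ have successive Wronskians $H_j[f](x-y)>0$. Hence $\det\partial_y^\beta f(x_\alpha-y)>0$ for every size $j\le r$. These determinants are the successive Wronskians of the functions $y\mapsto f(x_\alpha-y)$. A second application of the fact gives $\det f(x_\alpha-y_\beta)>0$.

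**(ii)** For $0<s<t$,

$$
(-1)^\beta f_t^{(\alpha+\beta)}(x)=\iint\gamma_s^{(\alpha)}(x-y)\,f(y-v)\,(-1)^\beta\gamma_{t-s}^{(\beta)}(v)\,dy\,dv .
$$

Apply Andréief's identity in each variable. The Hermite polynomials produce Vandermonde determinants $\Delta$, and we get

$$
H_j[f_t](x)=C\iint\Delta(y)\Delta(v)\det f(y_\alpha-v_\beta)\prod_{\alpha=1}^j\gamma_s(x-y_\alpha)\gamma_{t-s}(v_\alpha)\,dy\,dv .
$$

Here $C>0$, and the integral runs over increasing $j$-tuples. The integrand is continuous and nonnegative. It is not identically zero, because distinct translates of $f$ are linearly independent, as their Fourier transforms show. Hence $H_j[f_t]>0$.

The same formula shows that $e^{jx^2/2s}H_j[f_t](x)$ is the Laplace transform of a positive measure, and is therefore log-convex. So $-(\log H_j[f_t])''\le j/s$, and we let $s\uparrow t$. ∎

## References

[1] T. Bonnemain, T. Gobron and D. Ullmo, *Schrödinger approach to Mean Field Games with negative coordination*, arXiv:2006.01221.

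[2] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007).

[3] M. Huang, R. Malhamé and P. Caines, *Large population stochastic dynamic games*, Commun. Inf. Syst. 6 (2006).

[4] O. Guéant, *Mean field games equations with quadratic Hamiltonian: a specific approach*, arXiv:1106.3269.

[5] D. Ullmo, I. Swiecicki and T. Gobron, *Quadratic mean field games*, Phys. Rep. 799 (2019).

[6] T. Bonnemain, T. Gobron and D. Ullmo, *Universal behavior in non stationary Mean Field Games*, arXiv:1907.05374.

[7] P. Cardaliaguet, S. Munoz and A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, J. Math. Pures Appl. (2024).

[8] S. Munoz, *Self-similar intermediate asymptotics for first-order mean field games*, arXiv:2404.02623.

[9] P.-L. Lions and P. E. Souganidis, *A convergence result for a local planning problem for mean field games and rigorous proof of a Freidlin-Ventchel-type Large Deviations Principle for the 1+1 KPZ equation*, arXiv:2401.02024.

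[10] T. Bonnemain, T. Gobron and D. Ullmo, *Lax connection and conserved quantities of quadratic Mean Field Games*, arXiv:2008.07766.

[11] A. Krajenbrink and P. Le Doussal, *The inverse scattering of the Zakharov-Shabat system solves the weak noise theory of the Kardar-Parisi-Zhang equation*, arXiv:2103.17215.

[12] A. Krajenbrink and P. Le Doussal, *Inverse scattering solution of the weak noise theory of the Kardar-Parisi-Zhang equation with flat and Brownian initial conditions*, arXiv:2107.13497.

[13] L.-C. Tsai, *Integrability in the weak noise theory*, arXiv:2204.00614.

[14] A. V. Mikhailov, A. B. Shabat and R. I. Yamilov, *The symmetry approach to the classification of non-linear equations*, Russian Math. Surveys 42 (1987).

[15] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons*, Springer (1991).

[16] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press (1968).

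[17] A. Borodin and G. Olshanski, *Infinite random matrices and ergodic measures*, Commun. Math. Phys. 223 (2001).

[18] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Relat. Fields 163 (2015).

[19] R. Chhaibi, J. Najnudel and A. Nikeghbali, *The circular unitary ensemble and the Riemann zeta function: the microscopic landscape and a new approach to ratios*, Invent. Math. 207 (2017).

[20] T. Assiotis, B. Bedert, M. A. Gunes and A. Soor, *On a distinguished family of random variables and Painlevé equations*, arXiv:2009.04760.

[21] B. I. Suleimanov, *Effect of a small dispersion on self-focusing in a spatially one-dimensional case*, JETP Lett. 106 (2017).

[22] D. Bilman, L. Ling and P. D. Miller, *Extreme superposition: rogue waves of infinite order and the Painlevé-III hierarchy*, Duke Math. J. 169 (2020).

[23] R. Buckingham, R. Jenkins and P. D. Miller, *Suleimanov-Talanov self-focusing and the hierarchy of the focusing nonlinear Schrödinger equation*, preprint.

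[24] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS (1968).

[25] N. V. Krylov, *Controlled Diffusion Processes*, Springer (1980).
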